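# Integrated partially linear model with many centres: minimax estimation of the mean effect under heterogeneity, batch effect and measurement error

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multi-centre studies aim to gain precision by pooling. However, the known rates for the integrated partially linear model (IPLM) do not improve with the number $K$ of centres, and they need fewer than $n^{1/3}$ predictors when each centre has $n$ subjects. This paper gives rates for every $K$. Suppose that $s$ of the $p$ predictors are active and that at most a small multiple of $n$ have heterogeneous effects. We assume sub-Gaussian data, well-conditioned predictors, bounded coefficient vectors, batch effects linear in finitely many parameters, and either replicates or a known measurement error covariance. The mean effect is then estimated at the rate $\{s\log(ep/s)/(nK)\}^{1/2}+n^{-(\gamma+\nu)}$. Here the nonlinear components and the conditional means of the predictors lie in fixed Hölder balls of orders $\gamma>1/2$ and $\nu\ge0$. Over fixed designs with boundedly many batches, this rate, truncated at one, is minimax for every $K$. For random designs with density bounded below, $\nu=\gamma$ and $s\le n^{2\gamma}$, the first term alone is attainable if and only if $K=O\{s\log(ep/s)n^{4\gamma-1}\}$. The main tool is an estimating equation with random complex weights. The estimator is explicit when $p$ is at most a small multiple of $n$, and otherwise uses an exhaustive search.

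**KEYWORDS**

Multi-centre study; partially linear regression model; batch effects; measurement error; incidental parameters; minimax rate

## 1. Introduction

A multi-centre study with $K$ centres of $n$ subjects has $nK$ observations, and one hopes to estimate the mean effect of the predictors with the corresponding precision. Yang and Shao [1] proposed the integrated partially linear model (IPLM) for such studies,
$$Y_k=X_k^{\mathrm T}(\beta^*+\alpha_k^*)+f_k^*(W_k)+\epsilon_k,\qquad \sum_{k=1}^K\alpha_k^*=0,$$
where $X_k\in\mathbb R^p$ is measured with error and $W_k$ with a batch effect. Their main theorem treats fixed $K$ and $p\asymp n^a$ with $a<1/3$. It gives the rate $(p/n)^{1/2}$ for $\beta^*$ and $\alpha_k^*$, and the rate $n^{-1/4}+(p^3/n)^{1/2}$ for $f_k^*$. These rates show no gain from pooling. Averaging over centres reduces variance but not bias, and the IPLM has several sources of bias.

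The first is high dimensionality. For one population, the correction for measurement error [2,3] has been extended to sparse linear models [4,5] and sparse partially linear models [6,7]. For several populations with a common support of size $s$, group penalties estimate the centre effects with squared error of order $s/n+s\log p/(nK)$ [8]; see [9] for the sum-to-zero decomposition. This bound does not vanish as $K$ grows. Averaging debiased estimates gives the pooled rate in homogeneous linear models when $K\lesssim n/(s^2\log p)$ [10]. Maity et al. [11] treat a robust location of heterogeneous effects under a condition of the same order. The results for partially linear models with a common nonlinear component [12,13] also restrict $K$. None of [8–13] treats measurement error or batch effects in the predictors.

Another source of bias is the measurement error correction itself. Without measurement error, low-dimensional least squares estimates are unbiased and can be averaged [14]. Corrected least squares estimates are not unbiased. Jackknife methods remove leading bias terms in fixed dimension [15], whereas we need to remove all orders, in a dimension proportional to $n$.

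A further difficulty is that every centre has its own nonlinear component and batch parameters, which must be eliminated using only $n$ observations.

We show that the first two sources of bias can be removed, and that the third sets the limit on pooling. The resulting rate is
$$\left\{\frac{s\log(ep/s)}{nK}\right\}^{1/2}+\mu n^{-(\gamma+\nu)},$$
where $\gamma$ is the smoothness of $f_k^*$, and $\nu$ and $\mu$ are the smoothness and size of $E(X_k\mid W_k)$. It holds for all $K$, $s$ and $p$ under the sub-Gaussian and design conditions of Section 3, provided that at most $c_0n$ predictors have heterogeneous effects, for a constant $c_0>0$. In particular, the number of active predictors may exceed the size of every centre. The rate is minimax over fixed designs. Under the twice differentiability used in [1], an explicit estimator attains $\{p/(nK)\}^{1/2}$ for all $p\le c_0n$ and $K\le n^7$.

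Section 2 describes the model and the estimators, which differ from those of [1]. Section 3 gives the upper bounds, the lower bounds and asymptotic normality. Section 4 is a short summary, and the proofs are in the Appendix.

## 2. Models

For independent subjects $i=1,\dots,n$ in centres $k=1,\dots,K$, let
$$
\begin{aligned}
Y_{ki}&=X_{ki}^{\mathrm T}\beta_k^*+f_k^*(W_{ki})+\epsilon_{ki},\qquad \beta_k^*=\beta^*+\alpha_k^*,\\
Z_{ki}&=X_{ki}+U_{ki},\qquad Z'_{ki}=X_{ki}+U'_{ki},\\
V_{ki}&=W_{ki}+g_k(m_{ki})^{\mathrm T}\psi_k^*,
\end{aligned}
$$
with $\sum_k\alpha_k^*=0$. We observe $(Y_{ki},Z_{ki},Z'_{ki},V_{ki},m_{ki})$. The known function $g_k$ takes values in $\mathbb R^q$. This form covers batch indicators and the sinusoidal batch effects used in [1].

The matrix $\Sigma_k=E(U'_{ki}U_{ki}^{\mathrm T})$ is assumed known, which covers two situations. With one measurement of known error covariance, take $Z'_{ki}=Z_{ki}$. With two independent replicates, $\Sigma_k=0$ and the error covariance need not be known.

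We consider a random design (R), and a fixed design (F) in which $m_{ki}$ is a batch label. The estimators use the smoothness indices $\gamma,\nu$, a bound $L$ on $\|\beta_k^*\|$, and upper bounds $s$ and $d$ on the numbers of active and of heterogeneous predictors. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_2$ is the norm of $L_2[0,1]$, and
$$\Lambda=s\log(ep/s),\qquad \rho=\{\Lambda/(nK)\}^{1/2}.$$

### 2.1. Removal of the batch effect and the nonlinear component

The linear effects are estimated from the first $\lfloor n/2\rfloor$ subjects of each centre. Put $r=\lceil\max(\gamma,\nu)\rceil-1$ and $B=\binom{r+q+1}{r}+1$.

Under (R), let $\widehat\psi_k$ minimize the range of the values $V_{ki}-g_k(m_{ki})^{\mathrm T}\psi$. This is the Chebyshev regression estimator, whose fast convergence for bounded errors is known [16]. Sort the subjects by $\widehat W_{ki}=V_{ki}-g_k(m_{ki})^{\mathrm T}\widehat\psi_k$. Under (F), put $\widehat W_{ki}=V_{ki}$ and sort each batch separately.

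Cut the sorted lists into consecutive blocks of $B$ subjects. Retain the $N=\lfloor n/(4B)\rfloor$ blocks on which $\widehat W$ has the smallest range. In each retained block, choose a unit vector $(a_i)$ such that
$$\sum_i a_iP\{V_{ki},g_k(m_{ki})\}=0\quad\text{for all polynomials $P$ of degree at most $r$}.\tag{1}$$
This is possible because there are only $B-1$ constraints. Whatever the value of $\psi_k^*$, the contrast annihilates all polynomials of degree at most $r$ in the unobserved $W$. For block $l$, define
$$(y_{kl},z_{kl},z'_{kl})=\sum_i a_i(Y_{ki},Z_{ki},Z'_{ki}).$$
This adapts difference-based estimation [17,18] to batch effects.

### 2.2. Complex-weighted estimating equation

Independently of the data, draw independent weights $\omega_{kl}=2\exp(\sqrt{-1}\,\vartheta_{kl})$, where $\vartheta_{kl}$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then $E\omega=1$ and $E\omega^j=0$ for $j\ge2$. Expanding in a power series gives
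$$E\{\omega\Phi(\omega)\}=\Phi(0)\tag{2}$$
for every $\Phi$ analytic on a neighbourhood of the disc $|\omega|\le2$.

Let $\mathcal M$ be a subspace of $\mathbb R^p$, spanned by the orthonormal columns of $Q$. Solve the complex linear system
$$\sum_{l=1}^N\omega_{kl}Q^{\mathrm T}\{z'_{kl}(y_{kl}-z_{kl}^{\mathrm T}Q\theta)+\Sigma_kQ\theta\}=0.\tag{3}$$
Let $\widehat\beta_k(\mathcal M)$ be the projection of $Q\operatorname{Re}\theta$ onto the ball of radius $2L$, or zero if the system is singular.

With unit weights, (3) is the usual correction for attenuation [2]. Its solution is biased because each block enters both the score and the matrix that is inverted. By (2), the complex weights delete, in expectation, each block from the inverse that multiplies its own score. Related ideas are the use of imaginary noise for normal measurement errors [19], leave-one-out instruments [20] and higher-order U-statistic corrections [21]. We are not aware of an earlier use of these weights.

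### 2.3. Combination of the centres

If $p$ is at most a small multiple of $n$, we use the *direct estimators*
$$\widetilde\beta_k=\widehat\beta_k(\mathbb R^p),\qquad\widetilde\beta=K^{-1}\sum_k\widetilde\beta_k,\qquad\widetilde\alpha_k=\widetilde\beta_k-\widetilde\beta.$$

For general $p$, note that all the $\beta_k^*$ lie in one subspace of dimension at most $d+1$. We search for it by pairwise comparisons, following ideas of Goldenshluger and Lepski [22] and Birgé [23].

A candidate is a triple $\pi=(T_0,T_1,t_\pi)$. Here $T_1\subseteq T_0\subseteq\{1,\dots,p\}$ have sizes $d$ and $s$, and $t_\pi$ belongs to a fixed maximal $\rho$-separated subset of the ball of radius $L$ in $\mathbb R^{T_0}$. Put $\mathcal M_\pi=\mathbb R^{T_1}+\mathbb Rt_\pi$. Let $\widehat\Theta_{\pi\pi'}$ be the array of the $K$ estimates $\widehat\beta_k(\mathcal M_\pi+\mathcal M_{\pi'})$, and let $\bar\Theta_{\pi\pi'}$ be their mean. For an array $\Theta=(\theta_1,\dots,\theta_K)$, write
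$$|\Theta|_1=\Big\|K^{-1}\sum_k\theta_k\Big\|,\qquad|\Theta|_2=\Big(K^{-1}\sum_k\|\theta_k\|^2\Big)^{1/2}.$$
For $j=1,2$, let $\pi_j$ minimize
$$D_j(\pi)=\max_{\pi'}\Big\{|\widehat\Theta_{\pi\pi'}-\widehat\Theta_{\pi\pi}|_j+\|\bar\Theta_{\pi\pi'}-t_\pi\|-\tfrac14\|t_\pi-t_{\pi'}\|\Big\}.\tag{4}$$
The *search estimators* are $\widehat\beta=\bar\Theta_{\pi_1\pi_1}$, $\widehat\beta_k=\widehat\beta_k(\mathcal M_{\pi_2})$ and $\widehat\alpha_k=\widehat\beta_k-K^{-1}\sum_{k'}\widehat\beta_{k'}$.

Under (R), the nonlinear component is estimated from the second half of the centre. Clip $\widehat W_{ki}$ to $[0,1]$. Regress $Y_{ki}-Z_{ki}^{\mathrm T}\widehat\beta_k$ on piecewise polynomials in $\widehat W_{ki}$ of degree $r$, over $J=\lceil n^{1/(2\gamma+1)}\rceil$ equal cells. The fit, truncated to $[-L,L]$, is $\widehat f_k$. Using $\widetilde\beta_k$ in place of $\widehat\beta_k$ gives $\widetilde f_k$.

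## 3. Asymptotic properties

Let $\mathcal U$ be the set of unit vectors with at most $2s$ nonzero entries, and let $h_{ki}=E(X_{ki}\mid W_{ki},m_{ki})$. Let $\mathcal H(\gamma,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $L$, the last being Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Positive constants $c,C,c_0,n_0$ depend only on $L\ge1$, $\gamma$, $\nu$ and $q$. We use five assumptions.

**Assumption 3.1:** There are sets $S_1\subseteq S_0$, of sizes $1\le d\le s$, such that all $\beta_k^*$ are supported on $S_0$ and all $\alpha_k^*$ on $S_1$. Also, $\|\beta_k^*\|\le L$.

**Assumption 3.2:** One of the following holds.

- (R) Subjects within a centre are identically distributed. Given $m_{ki}$, the variable $W_{ki}$ lies in $[0,1]$ and has density at least $1/L$ there. Also, $\|g_k(m_{ki})\|\le L$ and $\operatorname{cov}\{g_k(m_{ki})\}\succeq I/L$.
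- (F) The $W_{ki}$ are arbitrary fixed points of $[0,1]$. The $m_{ki}$ are fixed and take at most $L$ values in each centre.

**Assumption 3.3:** $E(\epsilon_{ki}\mid X_{ki},W_{ki},m_{ki})=0$. The pair $(U_{ki},U'_{ki})$ is centred and independent of $(X_{ki},W_{ki},m_{ki},\epsilon_{ki})$.

**Assumption 3.4:** For $u\in\mathcal U$, conditionally on $(W_{ki},m_{ki})$, the variables $\epsilon_{ki}$, $u^{\mathrm T}(X_{ki}-h_{ki})$, $u^{\mathrm T}U_{ki}$ and $u^{\mathrm T}U'_{ki}$ have sub-Gaussian norm at most $L$, and $u^{\mathrm T}X_{ki}$ has variance at least $1/L$.

**Assumption 3.5:** $f_k^*\in\mathcal H(\gamma,L)$ with $\gamma>1/2$, and one of the following holds for all $u\in\mathcal U$.

- $\nu>0$, $1\le\mu\le n^{\nu/2}$, $h_{ki}=h_k(W_{ki})$ and $u^{\mathrm T}h_k\in\mathcal H(\nu,L\mu)$.
- $\nu=0$, $\mu=1$ and $|u^{\mathrm T}h_{ki}|\le L$.

The common support in Assumption 3.1 is also used in [1]. The distribution of the predictors may change freely between centres, and no covariance or precision matrix is assumed sparse. Coordinatewise smoothness of $h_k$ corresponds to $\mu\asymp\sqrt s$. Compared with [1], we add explicit tail and norm bounds and take the batch effect to be linear in its parameter. We also impose the design conditions given $m_{ki}$, so $m_{ki}$ cannot itself be a coordinate of $X_{ki}$. Write
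$$\tau=\mu n^{-(\gamma+\nu)}.$$

**Theorem 3.1:** *Under Assumptions 3.1–3.5, if $n\ge n_0$ and $d\le c_0n$, then for all $K\ge1$ and $p\ge s\ge d$,*
$$E\|\widehat\beta-\beta^*\|^2\le C\min(1,\rho^2+\tau^2),$$
$$\frac1K\sum_kE\|\widehat\alpha_k-\alpha_k^*\|^2\le\frac1K\sum_kE\|\widehat\beta_k-\beta_k^*\|^2\le C\min(1,\rho^2+d/n).$$
*Under (R), we also have $K^{-1}\sum_kE\|\widehat f_k-f_k^*\|_2^2\le C\{n^{-2\gamma/(2\gamma+1)}+\mu^2(\rho^2+d/n)\}$.*

The term $\rho$ is the minimax rate of a homogeneous sparse linear model with $nK$ exactly measured observations. Thus heterogeneity, measurement error and batch effects cost only a constant factor as long as $\tau\lesssim\rho$.

For the lower bounds, let $\mathfrak R_R$ and $\mathfrak R_F$ be the minimax mean squared errors for $\beta^*$ over all models satisfying Assumptions 3.1–3.5, with design (R) and (F) respectively.

**Theorem 3.2:** *Let $L$ be a sufficiently large constant and let $d\le n$.*

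*(a) $\mathfrak R_F\ge c\min(1,\rho^2+\tau^2)$ and $\mathfrak R_R\ge c\min(1,\rho^2)$.*

*(b) If $\nu=\gamma$, $s\le n^{2\gamma}$ and $K\ge K_n:=\Lambda n^{4\gamma-1}$, then $\mathfrak R_R\ge c\rho^2(K/K_n)^{1/(4\gamma+1)}$.*

*(c) Under either design, the minimax average squared error for $\beta_1^*,\dots,\beta_K^*$ is at least $c\min(1,\rho^2+d/n)$. Under (R), the minimax integrated squared error for each $f_k^*$ is at least $c\min(1,n^{-2\gamma/(2\gamma+1)}+\mu^2/n)$.*

For $d\le c_0n$, the two theorems determine $\mathfrak R_F$ up to constants for every $K$. They also determine how many centres can be pooled under (R). If $\mu=1$, $\nu=\gamma$ and $s\le n^{2\gamma}$, then $\mathfrak R_R=O(\rho^2)$ if and only if $K=O(K_n)$. The next result covers the dimension range of [1] without any search.

**Theorem 3.3:** *Under Assumptions 3.1–3.5 with $s=d=p\le c_0n$ and $n\ge n_0$, for all $K$ and $k$,*
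$$E\|\widetilde\beta-\beta^*\|^2\le C\Big(\frac p{nK}+\tau^2\Big),\qquad E\|\widetilde\beta-\beta^*\|_\infty^2\le C\Big(\frac{\log(ep)}{nK}+\tau^2\Big),$$
*and $E\|\widetilde\alpha_k-\alpha_k^*\|^2\le Cp/n$. Under (R), $E\|\widetilde f_k-f_k^*\|_2^2\le C(n^{-2\gamma/(2\gamma+1)}+\mu^2/n)$.*

With $\gamma=\nu=2$ and $\mu=\sqrt p$, the comparison with [1] is as follows.

| | Theorem 3.1 of [1] | Theorem 3.3 |
|---|---|---|
| Dimension | $p\asymp n^a$, $a<1/3$ | $p\le c_0n$ |
| Number of centres | fixed | arbitrary |
| Error for $\beta^*$ | $\sqrt{p/n}$ | $\sqrt{p/(nK)}+\sqrt p\,n^{-4}$ |
| Error for $\alpha_k^*$ | $\sqrt{p/n}$ | $\sqrt{p/n}$ |
| Error for $f_k^*$ | $n^{-1/4}+\sqrt{p^3/n}$ | $n^{-2/5}+\sqrt{p/n}$ |

Variable selection follows from Markov's inequality. Threshold $\widetilde\beta$ at a level of larger order than $\{\log(ep)/(nK)\}^{1/2}+\tau$, or $\widehat\beta$ at a level of larger order than $\rho+\tau$. With probability tending to one, this removes every zero mean effect and keeps every mean effect exceeding twice the level.

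For inference, divide the blocks of each centre into two groups of nearly equal size. Let $\widetilde\beta_k^{(1)}$ and $\widetilde\beta_k^{(2)}$ be the direct estimators from the two groups.

**Theorem 3.4:** *Under the conditions of Theorem 3.3, suppose that $\operatorname{var}(\epsilon_{ki}\mid X_{ki},W_{ki},m_{ki})\ge1/L$, that $n,K\to\infty$, and that $nK\tau^2\to0$. For every sequence of unit vectors $u$,*
$$\frac{\sum_ku^{\mathrm T}(\widetilde\beta_k^{(1)}+\widetilde\beta_k^{(2)}-2\beta^*)}{\big[\sum_k\{u^{\mathrm T}(\widetilde\beta_k^{(1)}-\widetilde\beta_k^{(2)})\}^2\big]^{1/2}}\to N(0,1)$$
*in distribution. The resulting confidence intervals for $u^{\mathrm T}\beta^*$ have length $O_p\{(nK)^{-1/2}\}$.*

## 4. Summary

Under Assumptions 3.1–3.5 with $d\le c_0n$, the mean effect of the IPLM can be estimated at the pooled rate until that rate reaches $\mu n^{-(\gamma+\nu)}$. Over fixed designs, no estimator can pass this level, however many centres are added.

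Some questions remain. The search in (4) takes exponential time, unlike the methods of [8–13], and it uses the bounds $s$ and $d$. Under (R), we have located the threshold $K_n$ in the case stated above, but not the exact rate beyond it. The bound for $f_k^*$ is shown to be optimal in Theorem 3.3 but not in Theorem 3.1.

## Appendix: Technical proofs

We use two standard facts [24, Chapters 2 and 4]. First, the mean of $N$ independent centred variables with bounded sub-exponential norms exceeds $x\le1$ in absolute value with probability at most $2e^{-cNx^2}$ (Bernstein's inequality). Second, an $x$-separated subset of a ball of radius $R$ in $\mathbb R^j$ has at most $(1+2R/x)^j$ points. Consequently, vector and operator norms are at most twice their maxima over nets of sizes $5^j$ and $9^{2j}$.

Let $\mathcal D$ be the $\sigma$-field generated by all $(W_{ki},m_{ki})$. The blocks and contrasts are $\mathcal D$-measurable, and distinct blocks are independent given $\mathcal D$. Put $\delta_k=n^{-1}+\|\widehat\psi_k-\psi_k^*\|$ under (R) and $\delta_k=n^{-1}$ under (F). Define
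$$\tau_k=\begin{cases}\mu\delta_k^{\gamma+\nu},&\delta_k\le n^{-1/2},\\1,&\text{otherwise},\end{cases}\qquad\bar\tau^2=K^{-1}\sum_k\tau_k^2.$$

**Lemma A.1:** *For $0<x\le1$, $P(\delta_k>n^{-1}+x)\le Ce^{-cnx}$. Hence $E\tau_k^2\le C\tau^2$. In each retained block, $\bar f=\sum_ia_if_k^*(W_{ki})$ and $\bar h=\sum_ia_ih_{ki}$ satisfy*
$$|\bar f|\le C\delta_k^\gamma,\qquad|u^{\mathrm T}\bar h|\le C\mu\delta_k^\nu\quad(u\in\mathcal U).\tag{A1}$$

**Proof:** The tail bound needs proof only under (R). Drop $k$ and write $g_i=g(m_i)$. For a unit $v\in\mathbb R^q$, the centred variable $\zeta_i=v^{\mathrm T}(g_i-Eg_i)$ is bounded by $2L$ and has variance at least $1/L$. Its positive and negative parts therefore have mean at least $1/(4L^2)$. With $\kappa=1/(8L^2)$, each of the events $\zeta_i\ge\kappa$ and $\zeta_i\le-\kappa$ has probability at least $\kappa/(2L)$.

Take a $\kappa/(2L)$-net of the unit sphere. Outside an event of probability $Ce^{-cnx}$, each $v$ in the net has subjects $i,j$ with
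$$\zeta_i\le-\kappa,\quad W_i>1-\kappa x/2,\qquad\zeta_j\ge\kappa,\quad W_j<\kappa x/2.$$
If $\|t\|\ge x$, choose the net point nearest to $t/\|t\|$. Then $t^{\mathrm T}(g_j-g_i)\ge\kappa x$, so $(W_i-t^{\mathrm T}g_i)-(W_j-t^{\mathrm T}g_j)>1$. The range at $\psi^*$ is at most one, so $\psi^*+t$ is not a minimizer. This proves the tail bound, and integration gives the bound on $E\tau_k^2$.

Under either design, the ranges of $\widehat W$ over the blocks sum to at most $L$, and at least $cn$ blocks are discarded. Each retained block thus has $\widehat W$-range at most $C/n$, and $W$-range at most $C\delta_k$. By (1), the Taylor polynomials of $f_k^*$ and $u^{\mathrm T}h_k$ cancel, which gives (A1). For $\nu=0$, the second bound follows from boundedness. ■

**Lemma A.2:** *Let $n\ge n_0$, and let $\mathcal M$ be a fixed subspace of dimension at most $4c_0n$. Suppose that $\mathcal M$ and $\beta_k^*$ are supported on a common set of at most $2s$ coordinates. Put $b=\tau_k+\operatorname{dist}(\beta_k^*,\mathcal M)$. For all $u\in\mathbb R^p$,*
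$$E\big[\exp\{u^{\mathrm T}(\widehat\beta_k(\mathcal M)-\beta_k^*)\}\mid\mathcal D\big]\le\exp(C\|u\|^2/n+Cb\|u\|).$$

**Proof:** We condition on $\mathcal D$ and drop $k$ from the block variables. A small constant $\varepsilon$ is chosen first, then $c_0$, then $n_0$. The estimation error is at most $3L$, so the claim is immediate if $b>\varepsilon^2$. Assume $b\le\varepsilon^2$. Then $\delta_k\le n^{-1/2}$ and $\mu\delta_k^\nu\le1$.

Write $z_l,z'_l,\Sigma$ for $Q^{\mathrm T}z_l,Q^{\mathrm T}z'_l,Q^{\mathrm T}\Sigma_kQ$, and put $\theta^\circ=Q^{\mathrm T}\beta_k^*$. For a real unit vector $u$, let $F=u^{\mathrm T}\{Q^{\mathrm T}\widehat\beta_k(\mathcal M)-\theta^\circ\}$. Since $\|Q\theta^\circ-\beta_k^*\|\le b$, it suffices to prove
$$Ee^{\lambda F}\le\exp(C\lambda^2/N+Cb\lambda),\qquad\lambda\ge0.\tag{A2}$$
Define
$$H_l=z'_lz_l^{\mathrm T}-\Sigma,\quad\xi_l=z'_ly_l-H_l\theta^\circ,\quad A=\sum_l\omega_lH_l,\quad A_l=A-\omega_lH_l.$$
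The solution of (3) is $\theta=\theta^\circ+A^{-1}\sum_l\omega_l\xi_l$.

By (A1) and Assumption 3.4, $y_l$ and all unit linear forms in $z_l$ and $z'_l$ have bounded sub-Gaussian norms, and $\|\Sigma\|\le C$. Let $x_l=\sum_ia_iX_{ki}$ be the contrast of the true predictors in block $l$. As $\sum_ia_i^2=1$, the matrix $G_l=EH_l=Q^{\mathrm T}E(x_lx_l^{\mathrm T})Q$ satisfies $I/L\preceq G_l\preceq CI$. Moreover,
$$E\xi_l=Q^{\mathrm T}\{\bar h_l\bar f_l+E(x_lx_l^{\mathrm T})(\beta_k^*-Q\theta^\circ)\},\qquad\|E\xi_l\|\le Cb.$$
Put $\bar G=N^{-1}\sum_lG_l$.

*Step 1: regular events.* Let $\mathcal E_l=\mathcal O_l\cap\mathcal I_l$, where
$$\mathcal O_l=\Big\{\Big\|\sum_{j\ne l}(\omega_jH_j-G_j)\Big\|\le\varepsilon N,\ \Big\|\sum_{j\ne l}\omega_j\xi_j\Big\|\le\varepsilon N\Big\},$$
$$\mathcal I_l=\{\max(\|z_l\|^2,\|z'_l\|^2,y_l^2)\le\varepsilon N\}.$$
These two events are independent, and neither involves $\omega_l$. Apply Bernstein's inequality to real and imaginary parts over nets, and use the sub-Gaussian tail for $\mathcal I_l$. For small $c_0$,
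$$P(\mathcal E_l^c)\le C9^{2\dim\mathcal M}e^{-c\varepsilon^2N}\le e^{-c_1N},$$
with a constant $c_1>0$. Since $b\ge n^{-(\gamma+\nu)}$, we may assume $N^3e^{-c_1N/2}\le b$.

On $\mathcal O_l$, the matrices $A_l$ and $A_l-\omega_l\Sigma$ are within $4\varepsilon N$ of $N\bar G$. On $\mathcal E_l$, so is $A_l+\omega H_l$ for every $|\omega|\le2$. If $\varepsilon\le1/(8L)$, any such matrix $A'$ satisfies
$$\|A'^{-1}\|\le2L/N,\qquad\|NA'^{-1}-\bar G^{-1}\|\le8L^2\varepsilon.\tag{A3}$$
Also, $\|\xi_l\|\le C\varepsilon N$ on $\mathcal I_l$. Let $\theta_l$ solve (3) without block $l$. For small $\varepsilon$, we obtain $\|\theta_l-\theta^\circ\|\le1$ on $\mathcal O_l$ and $\|\theta-\theta^\circ\|\le1$ on $\mathcal E_l$. The projection onto the ball is then inactive.

*Step 2: bias.* Put
$$F'=\operatorname{Re}\sum_l\omega_lu^{\mathrm T}A^{-1}\xi_l1_{\mathcal E_l}.$$
Then $F=F'$ on $\bigcap_l\mathcal E_l$, and $|F-F'|\le CN$ everywhere. On $\mathcal E_l$, the rational function $(A_l+\omega H_l)^{-1}$ has no pole in $|\omega|\le2$. Integrating over $\omega_l$ alone, (2) gives
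$$E_{\omega_l}(\omega_lA^{-1}\xi_l1_{\mathcal E_l})=A_l^{-1}\xi_l1_{\mathcal E_l}.\tag{A4}$$
By independence,
$$EF'=\operatorname{Re}\sum_lE(u^{\mathrm T}A_l^{-1}1_{\mathcal O_l})\,E(\xi_l1_{\mathcal I_l}).$$
The first factor has norm at most $2L/N$. The second has norm at most $\|E\xi_l\|+CP(\mathcal I_l^c)^{1/2}\le Cb$. Hence $|EF|\le Cb$.

*Step 3: concentration.* Let $F_l$ be $F$ computed without block $l$. Put $e_l=y_l-z_l^{\mathrm T}\theta_l$ and $A'_l=A_l-\omega_l\Sigma$. On $\mathcal E_l$,
$$\theta-\theta_l=\omega_lA^{-1}(z'_le_l+\Sigma\theta_l),\qquad A^{-1}z'_l=(A'_l)^{-1}z'_l\,(1-\omega_lz_l^{\mathrm T}A^{-1}z'_l).$$
The last factor is bounded by (A3). Thus $\Gamma_l=(F-F_l)1_{\mathcal E_l}$ satisfies
$$|\Gamma_l|\le\frac CN\{1+N|u^{\mathrm T}(A'_l)^{-1}z'_l|\}(1+|e_l|)1_{\mathcal O_l}.$$
Given all the weights and the other blocks, the two bracketed factors have bounded sub-Gaussian norms on $\mathcal O_l$. The conditional $j$th absolute moment of $\Gamma_l$ is therefore at most $j!(C/N)^j$.

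Let $E_l$ denote expectation given the first $l$ blocks and weights. Since $(E_l-E_{l-1})F_l=0$, we have $F-EF=M+M'$, where
$$M=\sum_l(E_l-E_{l-1})\Gamma_l,\qquad M'=\sum_l(E_l-E_{l-1})\{(F-F_l)1_{\mathcal E_l^c}\}.$$
For $0\le\lambda\le cN$, the moment bound shows that each increment of $M$ has conditional moment generating function at most $\exp(C\lambda^2/N^2)$. Hence $Ee^{\lambda M}\le\exp(C\lambda^2/N)$. Also, $E|M'|\le CNe^{-c_1N}$.

Convexity gives $e^{\lambda x}\le e^{\lambda y}+\lambda e^{\lambda x}|x-y|$. Take $x=F-EF\le6L$ and $y=M$. For a small constant $c_2$ and $0\le\lambda\le c_2N$,
$$Ee^{\lambda(F-EF)}\le e^{C\lambda^2/N}+C\lambda Ne^{6L\lambda-c_1N}\le e^{C\lambda^2/N}(1+b\lambda).$$
Together with Step 2, this proves (A2) for such $\lambda$. For $\lambda>c_2N$, use $Ee^{\lambda F}\le e^{3L\lambda}\le e^{C\lambda^2/N}$. ■

**Proof of Theorem 3.1:** Let $\Theta^*=(\beta_1^*,\dots,\beta_K^*)$. Choose a candidate $o=(S_0,S_1,t_o)$ with $\|t_o-\beta^*\|\le\rho$. Since $t_o+\alpha_k^*\in\mathcal M_o$, Lemma A.2 applies to every $\mathcal M=\mathcal M_o+\mathcal M_\pi$, with $\operatorname{dist}(\beta_k^*,\mathcal M)\le\rho$.

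Suppose $K^{-1}\sum_k\|u_k\|^2\le1$. Independence of the centres, the Cauchy–Schwarz inequality and Chernoff's bound give
$$P\Big[K^{-1}\sum_ku_k^{\mathrm T}\{\widehat\beta_k(\mathcal M)-\beta_k^*\}>C(\bar\tau+\rho)+x\ \Big|\ \mathcal D\Big]\le e^{-cnKx^2}.\tag{A5}$$
Fix $j\in\{1,2\}$, put $\rho_1^2=\rho^2$ and $\rho_2^2=\rho^2+d/n$, and define
$$R=\max_\pi\big\{|\widehat\Theta_{o\pi}-\Theta^*|_j-\tfrac18\|t_\pi-t_o\|\big\}\ge|\widehat\Theta_{oo}-\Theta^*|_j.$$

For a given $\pi$, all $K$ errors lie in $\mathcal M+\mathbb R\beta^*$, which has dimension at most $2d+3$. Hence $|\widehat\Theta_{o\pi}-\Theta^*|_j$ is at most twice a maximum of linear forms of the type in (A5). We need $5^{2d+3}$ forms if $j=1$, and $5^{(2d+3)K}$ if $j=2$.

For $i\ge1$, at most $\binom ps2^s(2i+1)^s$ candidates satisfy $(i-1)\rho\le\|t_\pi-t_o\|<i\rho$. A union bound gives
$$
\begin{aligned}
P\{R>C(\bar\tau+\rho)+2x\mid\mathcal D\}
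&\le\sum_{i\ge1}(2i+1)^s\exp\big[CnK\rho_j^2-cnK\{x+(i-1)\rho/16\}^2\big]\\
&\le\exp(CnK\rho_j^2-cnKx^2).
\end{aligned}
$$
The last step uses $nK\rho^2=\Lambda\ge s$ and $\sum_i(2i+1)^se^{-cs(i-1)^2}\le e^{Cs}$. Integrating and using Lemma A.1, we get $ER^2\le C(\rho_j^2+\tau^2)$.

Since $|\cdot|_1\le|\cdot|_j$, the triangle inequality gives $D_j(o)\le3R+\rho$. Now add the expressions in braces in (4) for the pairs $(\pi_j,o)$ and $(o,\pi_j)$. Both involve the same array $\widehat\Theta_{o\pi_j}$, so
$$|\widehat\Theta_{\pi_j\pi_j}-\widehat\Theta_{oo}|_j+\tfrac12\|t_{\pi_j}-t_o\|\le D_j(\pi_j)+D_j(o)\le2D_j(o).$$
Therefore $|\widehat\Theta_{\pi_j\pi_j}-\Theta^*|_j\le7R+2\rho$. All errors are bounded, $\tau^2\le1/n$, and centring an array does not increase $|\cdot|_2$. This proves the bounds for the linear components.

For the nonlinear component, divide each of the $J$ cells into $2r+1$ equal subintervals. Outside an event of probability $C/n$, we have $\delta_k\le n^{-1/2}$, and the middle half of every subinterval contains at least $cn/J$ of the second-half values $W_{ki}$. This follows from Lemma A.1 and the binomial Chernoff bound. As $J=o(\sqrt n)$, the corresponding $\widehat W_{ki}$ lie in the same subintervals.

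Apply Lagrange interpolation at points from the $r+1$ alternate subintervals of a cell, and average over these points. This gives
$$\|P\|_2^2\le Cn^{-1}\sum_iP(\widehat W_{ki})^2\tag{A6}$$
for every piecewise polynomial $P$ in the fitting space.

Put $\Delta=\beta_k^*-\widehat\beta_k$, which is bounded and $2s$-sparse. Given $\mathcal D$, the first halves and the weights, the responses are $f_k^*(W_{ki})+h_{ki}^{\mathrm T}\Delta$ plus independent centred errors of bounded variance. Let $P_0$ be a piecewise Taylor polynomial with $\|f_k^*-P_0\|_\infty\le CJ^{-\gamma}$. Then
$$|f_k^*(W_{ki})-P_0(\widehat W_{ki})|\le C(J^{-\gamma}+\delta_k^{\min(\gamma,1)}).$$
Least squares is an orthogonal projection of rank $(r+1)J$. Truncation does not increase the error, and bounds it on the exceptional event. Hence (A6) and Lemma A.1 yield
$$E\|\widehat f_k-f_k^*\|_2^2\le C\{J/n+J^{-2\gamma}+E(h_{kn}^{\mathrm T}\Delta)^2\}.\tag{A7}$$
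Finally, use $|h_{kn}^{\mathrm T}\Delta|\le L\mu\|\Delta\|$ and average over $k$. ■

**Proof of Theorem 3.2:** Throughout, take $U=U'=0$ and $\psi_k^*=0$. Under (R), take $W$ uniform and $m$ independent of everything else.

We use Fano's lemma, together with the two-point bound, in the following form [25, Chapter 2]. There is an absolute $c_*>0$ with this property. If $M\ge2$ laws, or mixtures of laws, have Kullback–Leibler divergence at most $c_*\log M$ from a common law, and their parameters are pairwise at least $x$ apart, then the minimax squared error is at least $c_*x^2$. By the Varshamov–Gilbert bound and its sparse version [25,26], there is a set $\mathcal V$ of at least two $s$-sparse unit vectors, pairwise at least $c$ apart, with $\log|\mathcal V|\ge c\Lambda$.

*The standard terms.* Take $f_k^*=0$, and let $X$ and $\epsilon$ be standard normal and independent of each other and of $W$. The divergence from the zero model is $(n/2)\sum_k\|\beta_k^*\|^2$. The choices $\beta_k^*=c\min(1,\rho)v$, $v\in\mathcal V$, give $c\min(1,\rho^2)$ in (a) and (c). A Varshamov–Gilbert subset of $\{\pm cn^{-1/2}\}^{dK}$ gives $cd/n$ in (c).

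For $f_k^*$, the term $n^{-2\gamma/(2\gamma+1)}$ is the minimax rate when $\beta_k^*=0$ is known [27]. For the other term, take $X\sim N(\mu e_1,I)$ and $(\beta_k^*,f_k^*)=\pm t(e_1,-\mu)$ in centre $k$, with $t=c\min(n^{-1/2},\mu^{-1})$ and $e_1$ the first coordinate vector. All effects in the other centres are zero. The divergence from $t=0$ is $nt^2/2$, and the two functions differ by $2t\mu$. This completes (c).

The remaining bounds use randomly oscillating nuisance functions, as in [28–30]. Let $\varphi\ge0$ be infinitely differentiable and supported on $[-1,1]$, with $\sum_{j\in\mathbb Z}\varphi(x-j)^2=1$. For $\delta\le1$ and signs $\eta_j$, put
$$\chi(w)=\sum_j\eta_j\varphi(w/\delta-j).$$
For small $c$, we have $c\delta^\gamma\chi\in\mathcal H(\gamma,L)$, and likewise for $\nu>0$. Under the prior, the signs are uniform and independent within and between centres. Then $E\chi(w)=0$ and $E\chi(w)^2=1$.

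*The term $\tau$ in (a).* Take $W_i=i/n$ and $\delta=1/n$, so that $\chi(W_i)=\eta_i$. Put $a=cn^{-\gamma}$ and $M=\lceil(c\mu n^{-\nu})^{-2}\rceil$. Let
$$X_{i1}=M^{-1/2}\Big(\eta_i+\sum_{j=1}^M\eta_{ij}\Big),\qquad Y_i=a\eta_i+\zeta_i,$$
where the $\eta_{ij}$ are independent uniform signs. The $\zeta_i$ and the other coordinates of $X_i$ are independent standard normal variables.

For fixed $(\eta_i)$, this is an admissible model with $\beta^*=0$, $f_k^*=a\chi$ and $h_k=M^{-1/2}\chi e_1$. Alternatively, regard each $\eta_i$ as random subject-level noise. By exchangeability, $E(\eta_i\mid X_i)=\sqrt M X_{i1}/(M+1)$. We then have an admissible model with $f_k^*=0$, $h_k=0$ and
$$\beta^*=\frac{a\sqrt M}{M+1}e_1,\qquad\|\beta^*\|\ge c\tau.$$
For every $K$, the law of the data in this model equals the prior mixture of the first models. Thus $\mathfrak R_F\ge c\tau^2$.

*Part (b).* Put $\delta=(8n)^{-1}(K/K_n)^{-1/(4\gamma+1)}$ and $a=c_3\delta^\gamma$, with $c_3$ small. Let $\mathbb Q$ be the uniform law on $\{\pm1\}^{p+1}$. For $v\in\mathcal V$ and $t=a\chi(w)$, let $(X,Y)$ given $W=w$ have $\mathbb Q$-density
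$$1+\ell_{w,\eta}(x,y)=(1+tv^{\mathrm T}x)\{1+y(t-a^2v^{\mathrm T}x)\}.$$
Since $a\sqrt s\le c_3$, both factors lie in $[1/2,3/2]$. We have $E(X\mid W)=tv$ and $E(Y\mid X,W)=t-a^2v^{\mathrm T}X$. The model is therefore admissible, with $\beta_k^*=-a^2v$ in every centre. Expanding the product,
$$\ell_{w,\eta}=t(v^{\mathrm T}x+y)+(t^2-a^2)yv^{\mathrm T}x-a^2ty(v^{\mathrm T}x)^2.$$
Hence $E_\eta\ell_{w,\eta}=0$ and $\|\ell_{w,\eta}\|_{L_2(\mathbb Q)}\le Ca$.

Condition on the $W_i$ of one centre, and join two subjects if their values differ by less than $2\delta$. Different connected components depend on disjoint sets of signs, so they are independent under the mixture. For a component of size $j$, the $\chi^2$-divergence from $\mathbb Q^j$ is
$$E_{\eta,\eta'}\prod_{i=1}^j\big(1+\langle\ell_{W_i,\eta},\ell_{W_i,\eta'}\rangle_{\mathbb Q}\big)-1\le\sum_{l=2}^j\binom jl(Ca^2)^l\le Cj(j-1)a^4,$$
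where $\eta'$ is an independent copy of $\eta$. Here the linear terms vanish, and we used $na^2\le1$.

The sum of $j(j-1)$ over the components counts the ordered pairs joined by a path. Counting self-avoiding paths, its expectation is at most $\sum_{l\ge1}n^{l+1}(4\delta)^l\le8n^2\delta$. The Kullback–Leibler divergence is additive and bounded by the $\chi^2$-divergence. For the whole study, it is thus at most
$$CKn^2\delta a^4\le Cc_3^4\Lambda.$$
Fano's lemma gives $\mathfrak R_R\ge ca^4$, and $a^4\asymp\rho^2(K/K_n)^{1/(4\gamma+1)}$. ■

**Proof of Theorem 3.3:** Lemma A.2 applies with $\mathcal M=\mathbb R^p$ and $b=\tau_k$, so (A5) holds without the term $\rho$. Take all $u_k$ equal, ranging over a net of size $5^p$ or over the $2p$ signed coordinate vectors. A union bound and integration give the two bounds for $\widetilde\beta$.

Lemmas A.1 and A.2 also give $E\{u^{\mathrm T}(\widetilde\beta_k-\beta_k^*)\}^2\le C\|u\|^2/n$ for every fixed $u$. Summing over coordinates yields the bound for $\widetilde\alpha_k$. Under (R), $h_{kn}$ is independent of $\widetilde\beta_k$ and $\|h_{kn}\|\le L\mu$. The last term in (A7), applied to $\widetilde f_k$, is therefore at most $C\mu^2/n$. ■

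**Proof of Theorem 3.4:** By Lemma A.1, $nK\bar\tau^2\to0$ in probability. It suffices to argue conditionally on $\mathcal D$, along sequences with $nK\bar\tau^2\to0$. Then $\sqrt n\max_k\tau_k\to0$.

After decreasing $c_0$, Lemma A.2 applies to each group of blocks. The independent variables $F_{kj}=u^{\mathrm T}(\widetilde\beta_k^{(j)}-\beta_k^*)$ thus satisfy $|EF_{kj}|\le C\tau_k$ and $EF_{kj}^4\le Cn^{-2}$.

We next bound their variances from below. Use the notation of Lemma A.2 for one group, with $N$ its number of blocks. Put $w=\bar G^{-1}u$, $\zeta_l=w^{\mathrm T}(\xi_l-E\xi_l)$ and $\zeta=\sum_l\zeta_l$. Then $E\zeta^2\le CN$. Conditioning on the predictors and measurement errors gives $E\zeta_l^2\ge E(w^{\mathrm T}z'_l)^2/L\ge c$.

Since $\zeta$ does not involve the weights, Step 2 of that proof and (A4) give
$$E(F\zeta)=\operatorname{Re}\sum_lE(u^{\mathrm T}A_l^{-1}\xi_l1_{\mathcal E_l}\zeta)+o(1).$$
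Split $\zeta=\zeta_l+(\zeta-\zeta_l)$ in the $l$th term. By independence, the parts with $\zeta-\zeta_l$ total $O(\sqrt N\tau_k)=o(1)$. By (A3), the parts with $\zeta_l$ total $N^{-1}\sum_lE\zeta_l^2+O(\varepsilon)+o(1)$. Thus $E(F\zeta)\ge c$ when $\varepsilon$ is small. The Cauchy–Schwarz inequality gives $\operatorname{var}F_{kj}\ge c/n$, uniformly in $k$ and $j$.

It follows that $\sigma^2=\sum_{k,j}\operatorname{var}F_{kj}\asymp K/n$. Since $\sum_k\alpha_k^*=0$, the numerator in the theorem is $\sum_{k,j}F_{kj}$. Its mean is $O(K\bar\tau)=o(\sigma)$, and its fourth-moment Lyapunov ratio is $O(1/K)$. The numerator divided by $\sigma$ therefore converges to $N(0,1)$.

The squared denominator is $\sum_k(F_{k1}-F_{k2})^2$. It has mean $\sigma^2+O(K\bar\tau^2)=\sigma^2\{1+o(1)\}$ and variance $O(K/n^2)=o(\sigma^4)$. Slutsky's lemma gives the limit, and the interval length is $O_p(\sigma/K)=O_p\{(nK)^{-1/2}\}$. ■
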